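\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Sp}{\mathsf{S}_p}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{Monte Carlo Co-Ordinate Ascent Variational Inference Converges Under Hard Constraints, Where the Exact Algorithm Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo Co-ordinate Ascent Variational Inference (MC-CAVI) is usually justified as a small perturbation of exact CAVI. When hard constraints link different factors, exact CAVI fails: its support freezes after one sweep, possibly far from the optimum. We prove that the Monte Carlo noise removes this failure. For every log-concave target, with any convex support and no smoothness, $k$ sweeps of fully factorised MC-CAVI with $N$ samples yield a product density that satisfies the constraints and whose expected evidence lower bound (ELBO) is within $O(1/N+N/k)$ of the global optimum, up to logarithms. The constants are polynomial in the dimension, and a lower bound shows that neither term can be improved. For regularly increasing sample sizes $N_k$, the algorithm converges on all log-concave targets of bounded support if and only if $\sum_k1/N_k=\infty$. This is the opposite of the condition familiar from Monte Carlo EM.
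\end{abstract}

\section{Introduction}
Variational Inference (VI) turns the approximation of a posterior distribution into an optimisation problem \citep{blei}. Write the posterior as $p(z)\propto\exp\{-V(z)\}$, $z\in\R^b$, with the data suppressed, and let $\Sp=\{V<\infty\}$. Mean-field VI looks for the product density $q(z)=\prod_{i=1}^bq_i(z_i)$ nearest to $p$ in Kullback--Leibler (KL) divergence. Equivalently, it maximises
\begin{equation*}
\ELBO(q)=\log\int e^{-V}-\KL(q\,|\,p)=h(q)-\E_q[V],
\end{equation*}
where $h$ is differential entropy. We write $\ELBO^*$ for the supremum over product densities. The standard algorithm is Co-ordinate Ascent VI (CAVI), which cycles through the updates
\begin{equation}
\label{eq:cavi}
q_i(z_i)\propto\exp\big\{-\E_{-i}[V(z_i,z_{-i})]\big\},
\end{equation}
the expectation being over the other factors.

\citet{ye} estimate this expectation from $N$ samples and call the result Monte Carlo CAVI (MC-CAVI). They prove that, started near an isolated local maximiser that attracts CAVI, the algorithm comes close to it with probability tending to one as $N\to\infty$. Their case for the method rests on models with hard constraints, where gradient-based VI is difficult to set up. They deal with a constraint by placing all the variables it involves in one block. In their spectroscopy application this produces a block with thousands of variables, which must itself be explored by Markov chain Monte Carlo (MCMC). It is natural to ask whether the method works without such blocking, and how $N$ should then be chosen. For exact CAVI the answer is negative.

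\begin{remark}[Hard Constraints Freeze CAVI]
\label{rem:freeze}
Let $\Sp$ be compact and convex, with $V$ bounded on it. Let $I_j$ be the convex hull of the support of $q_j$, and suppose that $I_1\times\cdots\times I_b\subseteq\Sp$, as a finite ELBO requires. The expectation in (\ref{eq:cavi}) is finite exactly when $\{z_i\}\times\prod_{j\ne i}I_j\subseteq\Sp$. So the update replaces $I_i$ by the largest interval that keeps the box inside $\Sp$. No interval ever shrinks, and therefore none can grow a second time. The support is fixed after the first sweep. Section~\ref{sec:simplex} shows that the resulting loss of ELBO can be arbitrarily large.
\end{remark}

A perturbation argument suggests that MC-CAVI should inherit this defect. However, $N$ draws leave a proportion of about $1/N$ of an interval unused at each end, and other factors can move into the room so released. The box therefore keeps moving. We show that it moves to the global optimum. Our contributions are as follows.
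\begin{itemize}
\item[(i)] For every log-concave target, the expected ELBO error of MC-CAVI is at most of order $1/N+N/k$ after $k$ sweeps, up to logarithms (Theorem~\ref{th:main}). The output satisfies the constraints exactly and comes with a computable lower bound on its ELBO.
\item[(ii)] This dependence on $N$ and $k$ is optimal for the algorithm, up to the logarithms (Theorem~\ref{th:lower}). In the worst case, the best sample size for $k$ sweeps is about $\sqrt k$, and more samples give a less accurate answer.
\item[(iii)] For regularly increasing sample sizes and bounded supports, the exact criterion for convergence is $\sum_k1/N_k=\infty$ (Theorem~\ref{th:schedule}).
\end{itemize}

\begin{remark}
Convergence of exact CAVI is known for log-concave targets with finite $V$, under growth or smoothness conditions \citep{arnese,lavenant}, and under contraction conditions at a fixed point \citep{bpy,caprio}. Guarantees for other mean-field algorithms \citep{jiang,du,nguyen} assume a smooth $V$. We know of no earlier global guarantee for co-ordinate ascent VI when convex constraints link the factors.

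Our proofs draw on several existing ideas. Replicating variables to turn a sampler into an optimiser goes back to \citet{doucet} and \citet{gaetan}. \citet{ascolani} use triangular transport to analyse Gibbs samplers for smooth targets, and \citet{fernandez} applies mass transport to co-ordinate moves in convex bodies. Isoperimetry for such moves, and its use at many scales near the boundary, come from \citet{laddha} and \citet{nrs}; see also \citet{kook}. These bounds for convex bodies concern single co-ordinate updates and depend polynomially on the ambient dimension, which here is $Nb$. We need a block version with the sharp power of $N$. Estimating entropy from spacings is due to \citet{vasicek}.
\end{remark}

Section~\ref{sec:alg} describes the algorithm and states the results. Section~\ref{sec:examples} analyses two examples, which provide the lower bounds. Section~\ref{sec:discussion} discusses the scope of the theory. The remaining proofs are in the appendices.

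\section{MC-CAVI Under Hard Constraints}
\label{sec:alg}

\subsection{Description of the Algorithm}
Let $b,N\ge2$. The state is an array $X=(X_{i,n})\in\R^{b\times N}$, whose $i$th row $X_i$ is the latest sample from the $i$th factor. For an array $x$, put
\begin{equation*}
v_i(z\,|\,x_{-i})=N^{1-b}\sum_{(n_j)_{j\ne i}}V(x_{1,n_1},\ldots,x_{i-1,n_{i-1}},z,x_{i+1,n_{i+1}},\ldots,x_{b,n_b}).
\end{equation*}
This is the expectation in (\ref{eq:cavi}), with each factor replaced by the empirical law of its sample.
\begin{itemize}
\item Step 0: For each $i$, fill row $i$ with $N$ independent draws from an initial density $q_{i,0}$.
\item Step $k$: For $i=1,\ldots,b$ in turn, replace row $i$ by $N$ independent draws from
\begin{equation*}
q_i(z\,|\,X_{-i})=e^{-v_i(z|X_{-i})}/Z_i(X_{-i}),\qquad Z_i(X_{-i})=\int e^{-v_i(z|X_{-i})}\,dz.
\end{equation*}
\end{itemize}
We call Step $k$ a sweep, and write $X^k$ for the array it produces. For $b=2$ this is Algorithm~1 of \citet{ye}, with both expectations estimated. For $b>2$ their pseudo-code draws a fresh joint sample for each update, whereas their implementations sample a block once per sweep and combine the sample moments of different blocks. We follow the implementations in this respect.

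The product of the current factors can overlap the boundary of $\Sp$ slightly, so we form the output from the samples. For an array $x$ with strictly increasing rows, let $q^x=\prod_iq_i^x$, where
\begin{equation*}
q_i^x=\frac1N\Big\{\mathrm{U}(x_{i,1},x_{i,N})+\sum_{n=1}^{N-1}\mathrm{U}(x_{i,n},x_{i,n+1})\Big\}
\end{equation*}
and $\mathrm{U}$ denotes a uniform density. We run $2k$ sweeps, discard the first $k$, sort each row, and return the product of histograms $q^{\bar X}$, with
\begin{equation}
\label{eq:average}
\bar X=\frac1k\sum_{j=k+1}^{2k}\mathrm{sort}(X^j).
\end{equation}

\subsection{Applicability}
Although $v_i$ has $N^{b-1}$ terms, it is cheap to evaluate in many models. Suppose that, on $\Sp$, $V$ is a sum of products of univariate functions, which is the structure considered by \citet{ye}. Then $v_i$ is determined, where finite, by sample means of those functions. A linear constraint $\sum_ja_jz_j\le c$ becomes
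\begin{equation*}
a_iz\le c-\sum_{j\ne i}\max_n\,a_jX_{j,n}.
\end{equation*}
For convex $V$, each draw is from a univariate log-concave density and can be made exactly \citep{gilks}. A Gaussian law truncated to a polytope, for instance, needs only row means, row extremes and univariate truncated normal draws. The theory below does not use this structure.

\subsection{Theoretical Justification}

\begin{assumption}[Log-Concave Target]
\label{ass:target}
The function $V:\R^b\to[0,\infty]$ is convex and lower semi-continuous. For some $0<r\le R$, we have $V(z)\ge|z|_1/R$ everywhere and $V\le b$ on $[-r,r]^b$. We set $\kappa=R/r$.
\end{assumption}

\noindent Every log-concave density has this form after a translation. Indeed, add a constant so that $\inf V=1$, and put the origin at an interior point of $\Sp$ with $V<2$. Continuity at that point gives $r$, and the exponential decay of log-concave densities gives $R$. For the uniform law on a convex body that lies between $[-r,r]^b$ and $[-R,R]^b$, one can take $V=b$ on the body.

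\begin{assumption}[Feasible Start]
\label{ass:start}
The density $q_0=\prod_iq_{i,0}$ and the constant $H\ge b\log(e\kappa)$ satisfy
\begin{equation*}
\sup_{\{q_0>0\}}V+\log\big\{(2R)^b\sup q_0\big\}\le H.
\end{equation*}
\end{assumption}

\noindent The uniform density on $[-r,r]^b$ qualifies with $H=b\log(e\kappa)$. The start need not be near a maximiser.

For an array $x$, define
\begin{equation*}
U(x)=N^{1-b}\sum_{n_1,\ldots,n_b}V(x_{1,n_1},\ldots,x_{b,n_b}).
\end{equation*}
If its rows are strictly increasing, define also
\begin{equation*}
s(x)=\frac1{N-1}\sum_{i=1}^b\sum_{n=1}^{N-1}\log\big\{(N-1)(x_{i,n+1}-x_{i,n})\big\},\qquad \LB(x)=s(x)-\frac{U(x)}N.
\end{equation*}
The function $U$ is convex and is unchanged by permutations within rows. Let $d=Nb$, and let $\pi=e^{-U}/Z$ be the corresponding probability density on $\R^d$. We use the same symbol for a density and its measure.

\begin{lemma}
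\label{lem:basic}
Let Assumption~\ref{ass:target} hold.
\begin{itemize}
\item[(i)] If $x$ has strictly increasing rows, then $\LB(x)\le\ELBO(q^x)$.
\item[(ii)] MC-CAVI is the systematic-scan Gibbs sampler for $\pi$, with the rows as blocks.
\item[(iii)] We have $(2r/e)^d\le\exp\{N\,\ELBO^*\}\le Z\le(2R)^d$.
\end{itemize}
\end{lemma}

The next lemma is the main step. It is an isoperimetric inequality whose constant is essentially linear in $N$, and which applies to exponentially small sets. Set
\begin{equation*}
W=\begin{cases}RH,&\text{if }\Sp\subseteq[-R,R]^b,\\ 16RH\log(16d),&\text{otherwise,}\end{cases}\qquad\qquad\Gamma=2000\,NH^2W/r.
\end{equation*}

\begin{lemma}
\label{lem:iso}
Let Assumption~\ref{ass:target} hold and let $H\ge b\log(e\kappa)$. Let $A_1,\ldots,A_b\subseteq\R^d$ be Borel sets such that membership of $A_i$ does not depend on row $i$. With $A_{b+1}=A_1$, put $a=\pi(A_1)$ and $\eta=\sum_{i=1}^b\pi(A_i\setminus A_{i+1})$. If $e^{-3NH}\le a\le1/2$, then
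\begin{equation*}
a\log(1/a)\le\Gamma\eta.
\end{equation*}
\end{lemma}

\begin{lemma}
\label{lem:decay}
Let Assumptions~\ref{ass:target}--\ref{ass:start} hold, and let $\mu_k$ be the law of $X^k$. For all $k\ge1$,
\begin{equation*}
\KL(\mu_k\,|\,\pi)\le2+16\,b\,\Gamma^2/k.
\end{equation*}
\end{lemma}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{ass:target}--\ref{ass:start} hold, let $N,k\ge2$, and define $\bar X$ by (\ref{eq:average}). Almost surely, $q^{\bar X}$ is supported in $\Sp$ and $\LB(\bar X)\le\ELBO(q^{\bar X})\le\ELBO^*$. For a universal constant $C$,
\begin{equation*}
\ELBO^*-\E\big[\LB(\bar X)\big]\le Cb^2\Big\{\frac{\log(\kappa N)}{N}+\kappa^2H^6\log^2(Nb)\,\frac Nk\Big\}.
\end{equation*}
If $\Sp\subseteq[-R,R]^b$, the factor $\log^2(Nb)$ can be omitted.
\end{theorem}

Both terms are present in the sample means themselves, so they are not caused by our use of histograms.

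\begin{theorem}
\label{th:lower}
There is a universal $c>0$ with the following property. For all $N,k\ge2$, there exist a target and a start satisfying Assumptions~\ref{ass:target}--\ref{ass:start}, with $b=2$, $\kappa=24$, $H=9$, such that
\begin{equation*}
\ELBO^*-\E\big[\ELBO(\widehat q\,)\big]\ge c\,\min\Big\{1,\ \frac1N+\frac Nk\Big\}.
\end{equation*}
This holds for $\widehat q=q^{\bar X}$, and for any other product density whose means are the row means of $\bar X$.
\end{theorem}

\noindent Lemmas~\ref{lem:basic}--\ref{lem:decay} and Theorem~\ref{th:main} are proved in Appendices~\ref{app:basic}--\ref{app:main}, and Theorem~\ref{th:lower} in Section~\ref{sec:strip}.

\subsection{Stopping Criterion and Sample Size}

\subsubsection*{Fixed Sample Size}
By Theorem~\ref{th:main}, an expected error $\epsilon$ is achieved with $N$ of order $b^2/\epsilon$ and $k$ of order $b^4\kappa^2H^6/\epsilon^2$, up to logarithms. By Theorem~\ref{th:lower}, both powers of $\epsilon$ are necessary. \citet{ye} observe that monitoring the ELBO would be the principled way to stop, but that it is usually not computable. The statistic $\LB(\bar X)$ can be monitored in its place. It involves no normalising constant, never exceeds the ELBO of the output, and approaches $\ELBO^*$ at the rate of Theorem~\ref{th:main}.

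\subsubsection*{Increasing Sample Size}
It is common to increase $N$ during a run. Suppose that Step $k$ draws $N_k$ points per row, with $v_i$ still computed from the empirical laws of the current rows. For Monte Carlo EM, a standard sufficient condition for convergence is $\sum_k1/N_k<\infty$ \citep{fort}. Under hard constraints this is exactly what must be avoided, because $1/N_k$ acts as a step size.

Arrays of different sizes cannot be averaged, so here we use the last sample alone. Let $\widetilde q_k$ be the product, over the rows of $X^k$, of their log-concave maximum likelihood density estimates \citep{dumbgen}.

\begin{theorem}
\label{th:schedule}
Let $2\le N_0\le N_1\le\cdots$ be unbounded, with each value occurring at least twice and $\sup_kN_{k+1}/N_k<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_k1/N_k=\infty$.
\item[(ii)] Whenever Assumptions~\ref{ass:target}--\ref{ass:start} hold and $\Sp$ is bounded, $\ELBO(\widetilde q_k)\to\ELBO^*$ in probability.
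\end{itemize}
\end{theorem}

\noindent The necessity of (i) is proved in Section~\ref{sec:simplex}, and its sufficiency in Appendix~\ref{app:schedule}.

\section{Examples}
\label{sec:examples}

\subsection{Example 1: The Simplex}
\label{sec:simplex}
Let $p$ be uniform on $\{z\ge0:\sum_iz_i\le1\}$. Up to a constant, the ELBO of a feasible product density is its entropy. The maximiser is therefore uniform on the inscribed box of largest volume, $[0,1/b]^b$. Start from the uniform density on $[0,\epsilon]^b$, with $\epsilon<1/b$.

\subsubsection*{CAVI}
The first update gives the uniform density on $[0,1-(b-1)\epsilon]\times[0,\epsilon]^{b-1}$, which is a fixed point. The error stays above $(b-1)\log(1/\epsilon)-b\log b$ for ever. Such fixed points also accumulate at the maximiser, so the local theorem of \citet{ye} does not apply.

\subsubsection*{MC-CAVI}
After a translation, Theorem~\ref{th:main} applies with $\kappa=2b$ and $H=b\log(2e/\epsilon)$. The error tends to zero whenever $N\to\infty$ and $k/N\to\infty$.

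Now let $b=2$ and $\epsilon=1/8$, and take sample sizes with $\sum_k1/N_k<\infty$. Let $y_k=\max_nX^k_{2,n}$. In sweep $k$, row 1 is uniform on $[0,1-y_{k-1}]$. Its maximum is $(1-y_{k-1})e^{-\xi_k/N_k}$, where the $\xi_k$ are independent standard exponential variables. The constraint on row 2 then gives
\begin{equation*}
1-y_k\ge(1-y_{k-1})e^{-\xi_k/N_k}\ge\tfrac78\exp\Big\{-\sum_{j\ge1}\xi_j/N_j\Big\}.
\end{equation*}
The series is below $\log(7/6)$ with positive probability, since its tail has arbitrarily small mean and its independent initial terms can all be arbitrarily small. On that event, $y_k\le1/4$ for all $k$. Every feasible box whose second side lies in $[0,1/4]$ has area at most $3/16$, so $\ELBO(\widetilde q_k)\le\ELBO^*-\log(4/3)$ for all $k$. This proves that (ii) implies (i) in Theorem~\ref{th:schedule}.

\subsection{Example 2: A Tilted Strip}
\label{sec:strip}
This example proves Theorem~\ref{th:lower}. For $0<\epsilon\le1/6$, let
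\begin{equation*}
\Sp=\{z\in[-3,3]^2:|z_1-z_2|\le1\},\qquad V(z)=1+\epsilon z_1\ \text{ on }\Sp.
\end{equation*}
Assumption~\ref{ass:target} holds with $r=1/2$, $R=12$, and both starts used below satisfy Assumption~\ref{ass:start} with $H=9$. The two side lengths of a box in $\Sp$ sum to at most 2, so a feasible product density has $h(q)\le0$. Comparison with the uniform density on $[-3,-2]^2$ gives
\begin{equation}
\label{eq:gap}
\ELBO^*-\ELBO(q)\ge\epsilon\,\big(\tfrac52+\E_q[z_1]\big).
\end{equation}
Given one row, with extremes $x_{\min}$ and $x_{\max}$, the other is drawn on $[x_{\max}-1,x_{\min}+1]\cap[-3,3]$. The density is proportional to $e^{-\epsilon z}$ for row 1 and is constant for row 2.

\subsubsection*{The Term $1/N$}
Take $\epsilon=1/(6N)$, and let $q_0$ be $p$ conditioned on $[2,3]^2$. Let $m$ be the mean of row 1. The law $\pi$ is a centrally symmetric law tilted by $e^{-\theta m}$, with $\theta=1/6$. The derivative of $\E[m]$ in $\theta$ is $-\mathrm{Var}(m)\ge-9$, so $\E_\pi[m]\ge-3/2$.

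The law $\mu_0$ is $\pi$ conditioned on the increasing event that all entries are at least 2. Since $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$, increasing functions are non-negatively correlated under $\pi$ \citep{karlin}. Hence $\mu_0$ stochastically dominates $\pi$. Each update preserves this order, because both ends of the sampling interval are non-decreasing in the other row. So $\E_{\mu_j}[m]\ge-3/2$ for all $j$. By (\ref{eq:gap}), the expected error is at least $1/(6N)$.

\subsubsection*{The Term $N/k$}
If $k>N^2/1024$, the previous bound suffices. Otherwise take $\epsilon=\min\{1/6,N/(80k)\}$ and let $q_0$ be uniform on $[-1/2,1/2]^2$. For $1\le j\le4k$, let $c_j$ be the mid-range of the row drawn at the $j$th update. Let $c_0$ be that of the initial row 2.

While $|c_j|\le1$, the next row is drawn on an interval with centre $c_j$ and length $\ell\le2$, from a density between $e^{-2\epsilon}/\ell$ and $e^{2\epsilon}/\ell$. Then $c_{j+1}-c_j$ is half the difference of the unused lengths at the two ends. Each of these lies between $\ell e^{-2\epsilon}$ and $\ell e^{2\epsilon}$ times a $\mathrm{Beta}(1,N)$ variable. Conditionally on the past, therefore,
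\begin{equation*}
|\E[c_{j+1}-c_j]|\le2\sinh(2\epsilon)/N\le5\epsilon/N,\qquad\E[(c_{j+1}-c_j)^2]\le8/N^2.
\end{equation*}
Stop the sequence when it leaves $[-1,1]$. Its total drift is at most $20k\epsilon/N\le1/4$. By Doob's inequality, its martingale part reaches $1/4$ in modulus with probability at most $512k/N^2\le1/2$. As $|c_0|\le1/2$, with probability at least $1/2$ the sequence stays in $[-1,1]$ and all samples lie in $[-2,2]$. By (\ref{eq:gap}), the expected error is at least $\epsilon/4$. Choosing the worse of the two instances proves Theorem~\ref{th:lower}.

\section{Discussion}
\label{sec:discussion}
Under hard constraints, the sampling error in MC-CAVI is what allows the algorithm to converge. The limits $N\to\infty$ and $k\to\infty$ do not commute. Taken in that order, they give the frozen CAVI iteration; in the other order they give the global optimum. For log-concave targets, constrained variables therefore need not be blocked together to make co-ordinate ascent work. Blocking may still be preferred because it enlarges the variational family.

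We have not optimised the powers of $b$, $\kappa$ and $H$. The lower bounds concern MC-CAVI only: the variational problem is convex in the quantile functions of the factors, and other methods may solve it faster. Our analysis assumes scalar factors and exact univariate draws. It does not cover inner MCMC steps, or targets that are not log-concave, such as the full spectroscopy model of \citet{ye}.

\appendix

\section{Proof of Lemma \ref{lem:basic}}
\label{app:basic}
\begin{proof}
Part (i): The average of a convex function over an interval is at most the average of its two end values. Each $x_{i,n}$ is an end of exactly two of the $N$ intervals defining $q_i^x$. Hence $\int\psi\,q_i^x\le N^{-1}\sum_n\psi(x_{i,n})$ for every convex $\psi:\R\to[0,\infty]$. Applying this in each co-ordinate gives $\E_{q^x}[V]\le U(x)/N$.

The histogram with mass $1/(N-1)$ on each spacing of row $i$ has entropy equal to the $i$th summand of $s(x)$. The uniform density on the same support has at least that entropy. Since $q_i^x$ is a mixture of the two, concavity gives $h(q^x)\ge s(x)$.

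Part (ii): This follows from $U(x)=\sum_nv_i(x_{i,n}|x_{-i})$, which holds for each $i$.

Part (iii): The first inequality follows by evaluating the ELBO at the uniform density on $[-r,r]^b$. Next, let $q$ be a product density with finite ELBO. Then $\E_q[V]<\infty$, by the entropy inequality and $\int e^{-V/2}<\infty$. An array with independent columns drawn from $q$ has entropy $Nh(q)$ and $\E[U]=N\E_q[V]$. Its divergence from $\pi$ is thus $\log Z-N\,\ELBO(q)$, which must be non-negative. Finally, Assumption~\ref{ass:target} gives
\begin{equation}
\label{eq:U}
U(x)\ge|x|_1/R\ \text{ everywhere},\qquad U\le d\ \text{ on }[-r,r]^d,
\end{equation}
and the first of these bounds implies $Z\le(2R)^d$.
\end{proof}

\section{Proof of Lemma \ref{lem:iso}}
\label{app:iso}
\begin{proof}
Write $A=A_1$ and $Q=[-W,W]^d$, and note that $H\ge b\ge2$. For $\delta>0$, define
\begin{equation*}
\pi_\delta(x)=\ind_Q(x)\inf_{|y-x|_\infty\le\delta}\pi(y).
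\end{equation*}
This is a log-concave sub-probability density, non-increasing in $\delta$. It charges arrays whose entries all have room to move by $\delta$. We show that, when $\eta$ is small, $A$ retains a fixed part of its mass for $\delta$ of order $r/d$. We then use this room to transport $A$.

\medskip\noindent\emph{Step 1: Small moves rarely leave $A$.}
List the $d$ co-ordinates row by row. Call a Borel map $T:\R^d\to\R^d$ triangular if its $l$th component depends only on the first $l$ co-ordinates and is non-decreasing in the $l$th. For $0<t\le1/2$, let $S=(1-t)\,\mathrm{id}+tT$ and $J_S=\prod_l\partial_lS_l$, so that $J_S\ge(1-t)^d$ almost everywhere. The change of variables inequality for increasing functions, applied from the last co-ordinate to the first, gives
\begin{equation}
\label{eq:cov}
\int\varphi(Sx)J_S(x)\,dx\le\int\varphi(y)\,dy\qquad\text{for Borel }\varphi\ge0.
\end{equation}
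We claim that, if $|Sx-x|_\infty\le\delta$ on $Q$, then
\begin{equation}
\label{eq:move}
\pi_\delta(A\setminus S^{-1}A)\le(1-t)^{-d}\eta.
\end{equation}
Let $S^{(i)}x$ agree with $Sx$ in rows $1,\ldots,i$ and with $x$ in the others. Each $S^{(i)}$ has the same form as $S$. Also, $S^{(i-1)}x\in A_i$ if and only if $S^{(i)}x\in A_i$. So if $x\in A$ and $Sx\notin A$, then $S^{(i)}x\in A_i\setminus A_{i+1}$ for some $i$. Since $\pi_\delta(x)\le\pi(S^{(i)}x)$, applying (\ref{eq:cov}) to $S^{(i)}$ with $\varphi=\pi\,\ind_{A_i\setminus A_{i+1}}$ and summing over $i$ proves (\ref{eq:move}).

\medskip\noindent\emph{Step 2: Most of $A$ has a little room.}
Let $\sigma=2Re^{-7H}$. Let $B_i$ be the set of $x$ for which $q_i=q_i(\cdot|x_{-i})$ is undefined, or has supremum above $1/\sigma$, or gives mass more than $1/4$ to $\{|z|>8RH\}$. The first case is $\pi$-null.

In the second case, $v_i\ge|x_{-i}|_1/(NR)$ implies $Z_i^N\le\sigma^Ne^{-|x_{-i}|_1/R}$. The marginal density of $x_{-i}$ is $Z_i^N/Z$, and $(2R)^d/Z\le(e\kappa)^d\le e^{NH}$. This case therefore has probability at most $e^{NH}(\sigma/2R)^N=e^{-6NH}$.

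In the third case, all entries of row $i$ exceed $8RH$ in modulus with conditional probability at least $4^{-N}$. By (\ref{eq:U}), that event has unconditional probability at most $e^{NH}e^{-8NH}$. So the third case has probability at most $4^Ne^{-7NH}\le e^{-6NH}$. Altogether,
\begin{equation*}
\sum_i\pi(B_i)\le2be^{-6NH}\le a/100.
\end{equation*}

Put $\delta_0=\sigma/(32bd)$ and, for $\pi$-almost every $x$,
\begin{equation*}
w_i(x)=\prod_{n=1}^N\Big\{\ind[\,|x_{i,n}|\le W\,]\inf_{|y|\le b\delta_0}\frac{q_i(x_{i,n}+y)}{q_i(x_{i,n})}\Big\}\in[0,1].
\end{equation*}
A perturbation of $x$ of size at most $\delta_0$ is the average of $b$ perturbations of size at most $b\delta_0$, each confined to one row. Log-concavity thus gives $\pi_{\delta_0}\ge\pi\min_iw_i\ge\pi\{1-\sum_i(1-w_i)\}$.

Let $x\notin B_i$. The level sets of $q_i$ are intervals, so
\begin{equation*}
\int\inf_{|y|\le b\delta_0}q_i(z+y)\,dz\ge1-2b\delta_0/\sigma=1-1/(16d).
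\end{equation*}
By the lemma of \citet{borell}, a log-concave law with mass at least $3/4$ on $[-L,L]$ has mass at most $3^{-(u+1)/2}\le e^{-u/2}$ outside $[-uL,uL]$, for $u\ge1$. Taking $u=2\log(16d)$ shows that $q_i$ has mass at most $1/(16d)$ outside $[-W,W]$. (If $\Sp\subseteq[-R,R]^b$, this mass is zero.) Hence $\E_\pi[1-w_i\,|\,x_{-i}]\le N/(8d)=1/(8b)$.

A point in some but not all of the $A_i$ lies in some $A_i\setminus A_{i+1}$. So $\pi(\bigcap_iA_i)\ge a-\eta$ and $\pi(A_i)\le a+\eta$. As $A_i$ is determined by $x_{-i}$,
\begin{equation}
\label{eq:little}
\pi_{\delta_0}(A)\ge\pi\Big(\bigcap_iA_i\Big)-\sum_i\int_{A_i}(1-w_i)\,d\pi\ge a-\eta-\frac{a+\eta}8-\frac a{100}.
\end{equation}

\medskip\noindent\emph{Step 3: Enlarging the room.}
Let $\delta_*=r/(120d)$, so that $1<\delta_*/\delta_0\le e^{8H}$. Put $t_j=\delta_j/W$ and $\delta_{j+1}=\delta_j+t_jr/2$, and let $J$ be the first index with $\delta_J\ge\delta_*$. The sequence is geometric with ratio $1+r/(2W)$. Therefore
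\begin{equation*}
J\le33HW/r,\qquad\sum_{j<J}t_j\le2\delta_J/r\le4\delta_*/r=1/(30d).
\end{equation*}
For $j<J$, take $Sx=(1-t_j)x$, which moves points of $Q$ by at most $\delta_j$. We have $\delta_{j+1}\le(1-t_j)\delta_j+t_jr$. So any point within $\delta_{j+1}$ of $Sx$ equals $(1-t_j)y+t_jy'$, with $|y-x|_\infty\le\delta_j$ and $y'\in[-r,r]^d$. Convexity and (\ref{eq:U}) give $\pi_{\delta_{j+1}}(Sx)\ge e^{-t_jd}\pi_{\delta_j}(x)$. With (\ref{eq:cov}) and (\ref{eq:move}), this yields
\begin{equation*}
\pi_{\delta_{j+1}}(A)\ge e^{-t_jd}(1-t_j)^d\,\pi_{\delta_j}(A\cap S^{-1}A)\ge e^{-3t_jd}\,\pi_{\delta_j}(A)-\eta.
\end{equation*}
Iterating from (\ref{eq:little}), we obtain
\begin{equation}
\label{eq:room}
\pi_{\delta_*}(A)\ge0.9\,\pi_{\delta_0}(A)-J\eta\ge0.77\,a-34\,HW\eta/r.
\end{equation}
We have not yet used $a\le1/2$. Taking every $A_i=\R^d$ in (\ref{eq:room}) therefore shows that $c_*:=\pi_{\delta_*}(\R^d)\ge3/4$.

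If $\eta>ar/(136HW)$, the lemma follows from $\log(1/a)\le3NH$. We may thus assume that $a_*:=\pi_{\delta_*}(A)$ lies in $[a/2,a]$.

\medskip\noindent\emph{Step 4: Transport.}
Let $T:\R^d\to Q$ be the Knothe--Rosenblatt map from $\rho=\ind_A\pi_{\delta_*}/a_*$ to the log-concave density $\nu=\pi_{\delta_*}/c_*$, obtained by matching successive conditional quantiles. It is triangular and satisfies $\nu(Tx)\prod_l\partial_lT_l(x)=\rho(x)$ for $\rho$-almost every $x$ \citep{bogachev}. Let $t=\delta_*/(2W)$ and $S=(1-t)\,\mathrm{id}+tT$, so that $|Sx-x|_\infty\le\delta_*$ on $Q$. By log-concavity and the inequality of arithmetic and geometric means, for $\rho$-almost every $x$,
\begin{equation*}
\pi_{\delta_*}(Sx)J_S(x)\ge\pi_{\delta_*}(x)^{1-t}\Big\{\pi_{\delta_*}(Tx)\prod_l\partial_lT_l(x)\Big\}^t=(c_*/a_*)^t\,\pi_{\delta_*}(x).
\end{equation*}
Integrate over $A\cap S^{-1}A$, and use (\ref{eq:cov}), (\ref{eq:move}) and $(1-t)^{-d}\le2$. This gives $a_*\ge(c_*/a_*)^t(a_*-2\eta)$. Now $a_*/c_*\le4a/3\le\sqrt a$ and $t\log(1/a)\le3NHt\le1$. Hence
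\begin{equation*}
2\eta\ge\tfrac a2\,(1-a^{t/2})\ge\tfrac t8\,a\log(1/a).
\end{equation*}
Finally, $16/t=3840\,NbW/r\le\Gamma$, because $b\le H^2/2$.
\end{proof}

\section{Proof of Lemma \ref{lem:decay}}
\label{app:decay}
\begin{proof}
Write $K_k=\KL(\mu_k|\pi)$ and $D_k=K_{k-1}-K_k$. Let $f_i$ be the density, with respect to $\pi$, of the state after the $i$th update of sweep $k$. It is the conditional expectation of the previous density given $x_{-i}$. So it can be chosen not to depend on row $i$, and
\begin{equation*}
\KL(f_i\pi\,|\,f_{i+1}\pi)=\KL(f_i\pi\,|\,\pi)-\KL(f_{i+1}\pi\,|\,\pi),\qquad i<b.
\end{equation*}
For $u>0$, let $a(u)$ and $\eta(u)$ be the quantities of Lemma~\ref{lem:iso} for the sets $A_i=\{f_i>u\}$. With $f_{b+1}=f_1$, the triangle, Pinsker and Cauchy--Schwarz inequalities give
\begin{equation}
\label{eq:levels}
\int_0^\infty\eta(u)\,du=\frac12\sum_{i=1}^b\int|f_i-f_{i+1}|\,d\pi\le\sum_{i<b}\int|f_i-f_{i+1}|\,d\pi\le\sqrt{2bD_k}.
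\end{equation}

Let $\phi(a)=a\log(1/a)$ and $\tau=e^{-3NH}$. For $a(u)\le1/2$, Lemma~\ref{lem:iso} gives $\phi(a(u))\le\Gamma\eta(u)+\phi(\tau)$. For $a>1/2$ we have $\phi(a)\le1-a\le2\phi(1-a)$, and replacing all $A_i$ by their complements leaves $\eta$ unchanged. In all cases, then, $\phi(a(u))\le2\Gamma\eta(u)+2\phi(\tau)$.

Assumption~\ref{ass:start} and $Z\le(2R)^d$ imply $\mu_0\le e^{NH}\pi$, and the updates preserve this bound. Also, $\int_{\{f_1>u\}}\log f_1\,d\pi\le\phi(a(u))$ by Jensen's inequality. Therefore
\begin{equation*}
K_k\le\int f_1\log f_1\,d\pi\le\int_0^{e^{NH}}\phi(a(u))\,du\le2\Gamma\sqrt{2bD_k}+2.
\end{equation*}
With $y_k=(K_k-2)_+/(8b\Gamma^2)$, this implies $y_k+y_k^2\le y_{k-1}$. Since $y_0\le1$, induction gives $y_k\le2/(k+2)$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\label{app:main}
\begin{proof}
By convexity, $U(\bar X)<\infty$ almost surely, and Lemma~\ref{lem:basic}(i) gives the almost sure claims. To bound the error, we compare upper and lower bounds on the entropy of the trajectory. Every state of the chain, including those within a sweep, has density at most $e^{NH}\pi$. Its marginal entropies, the mean of $U$ and the means of its log-spacings are therefore finite. Put
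\begin{equation*}
G=b\,\big(2+\log\kappa+\tfrac32\log N\big).
\end{equation*}

\medskip\noindent\emph{Step 1: An upper bound.}
Let $Y^1,\ldots,Y^M$ be states of the chain that have a joint density. Let $\bar Y$ be the average of their sorted versions, and set
\begin{equation*}
u=\frac1{MN}\sum_j\E[U(Y^j)],\qquad\Delta=\ELBO^*-\E[\LB(\bar Y)].
\end{equation*}
We claim that
\begin{multline}
\label{eq:upper}
\sum_ih(Y_i^1,\ldots,Y_i^M)\le MN(\ELBO^*+u)-(M-1)(N-1)\Delta\\+MG+(N-1)b\log M.
\end{multline}

A row is described by its ordering, its mean and its $N-1$ spacings, and this change of variables has unit Jacobian. We bound the entropy by the cross-entropy with a reference law under which the following are independent. Each ordering is uniform, and each mean has density $e^{-|z|/R}/(2R)$. For each $(i,n)$, the vector of the $M$ values of the $n$th spacing of row $i$ has density
\begin{equation*}
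(M-1)!\,(M\bar g)^{1-M}\,\frac{e^{-\bar g/\gamma}}{M\gamma}\qquad\text{on }(0,\infty)^M.
\end{equation*}
Here $\bar g$ is the average of the $M$ values, which is the corresponding spacing of $\bar Y$, and $\gamma=\E[\bar g]$. Since $M!\ge e(M/e)^M$, this vector contributes at most
\begin{equation*}
(M-1)\,\E[\log\bar g]+\log\E[\bar g]+M+\log M.
\end{equation*}
The orderings contribute $Mb\log N!$ in total. The means contribute at most $Mb\log(2R)+Mu$, by (\ref{eq:U}). Stirling's bound gives $\log N!+(N-1)-(N-1)\log(N-1)\le1+\frac32\log N$. The left side of (\ref{eq:upper}) is thus at most
\begin{equation*}
(N-1)\big\{(M-1)\E[s(\bar Y)]+s(\E\bar Y)+b\log M\big\}+Mu+Mb\big\{1+\tfrac32\log N+\log(2R)\big\}.
\end{equation*}
By convexity, $U(\E\bar Y)\le\E[U(\bar Y)]\le Nu$. Hence $\E[s(\bar Y)]\le\ELBO^*+u-\Delta$ and, by Lemma~\ref{lem:basic}(i), $s(\E\bar Y)\le\ELBO^*+u$. Also $b\log(2R)-\ELBO^*\le b\log(e\kappa)$, by Lemma~\ref{lem:basic}(iii). Substituting these three bounds proves (\ref{eq:upper}).

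\medskip\noindent\emph{Step 2: The rows share little information.}
Let $Y$ be any state from the end of sweep $k$ onwards. Its divergence from $\pi$ is at most $K_k=\KL(\mu_k|\pi)$. So Lemma~\ref{lem:basic}(iii) gives
\begin{equation}
\label{eq:single}
h(Y)\ge N\,\ELBO^*+\E[U(Y)]-K_k.
\end{equation}
Combining this with (\ref{eq:upper}) for $M=1$ bounds the mutual information:
\begin{equation}
\label{eq:info}
I(Y_i;Y_{-i})\le\sum_lh(Y_l)-h(Y)\le K_k+G.
\end{equation}

\medskip\noindent\emph{Step 3: A lower bound.}
Take $M=k$ and $Y^j=X^{k+j}$, for $0\le j\le k$. Apply (\ref{eq:info}) to the state after each update. By the chain rule,
\begin{equation*}
h(Y^j\,|\,Y^{j-1})=\sum_ih(Y_i^j\,|\,Y^j_{<i},Y^{j-1}_{>i})\ge\sum_ih(Y^j_i)-b(K_k+G)\ge h(Y^j)-b(K_k+G).
\end{equation*}
The Markov property and (\ref{eq:single}) now give
\begin{equation*}
h(Y^1,\ldots,Y^k)\ge\sum_{j=1}^kh(Y^j\,|\,Y^{j-1})\ge kN(\ELBO^*+u)-kK_k-kb(K_k+G).
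\end{equation*}
By subadditivity, this entropy is at most the left side of (\ref{eq:upper}). The terms in $\ELBO^*+u$ cancel, leaving
\begin{equation*}
\Delta\le\frac{k(b+1)(K_k+G)}{(k-1)(N-1)}+\frac{b\log k}{k-1}\le\frac{4(b+1)(K_k+G)}N+\frac{2b\log k}k.
\end{equation*}
The theorem follows from Lemma~\ref{lem:decay} and $(\log k)/k\le(1+\log N)/N+N/k$.
\end{proof}

\section{Proof of Theorem \ref{th:schedule}}
\label{app:schedule}
\begin{proof}
It remains to prove that (i) implies (ii). Enlarge $R$ so that $\Sp\subseteq[-R,R]^b$, and rescale so that $2R=1$. All differential entropies below are then non-positive, and $Z,Z_i\le1$. Constants $C$ may depend on $b$ and on $\sup_kN_{k+1}/N_k$. For an array $X$ with $N$ columns and law $\mu$, define
\begin{equation*}
\Phi=\frac{\E[U(X)]-h(X)}N=\frac{\KL(\mu|\pi)-\log Z}N,
\end{equation*}
where $U$, $\pi$ and $Z$ refer to that value of $N$. By Lemma~\ref{lem:basic}(iii),
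\begin{equation}
\label{eq:phi}
\KL(\mu|\pi)/N\le\Phi\le\KL(\mu|\pi)/N-\ELBO^*.
\end{equation}
Write $\Phi_k$ for the value at $X^k$. Assumption~\ref{ass:start} ensures that $\Phi_0<\infty$.

\medskip\noindent\emph{Step 1: A universal reference density.}
For each $N\ge2$ there is a probability density $m_N$ on $[-\frac12,\frac12]^N$ such that, for every log-concave density $q$ on $[-\frac12,\frac12]$,
\begin{equation}
\label{eq:universal}
q^{\otimes N}\le(N\sup q)^{C\sqrt N}\,m_N.
\end{equation}
To see this, put $M=\lceil\sup q\rceil$, $J=\lceil\sqrt N\rceil$ and $\theta=(MN)^{1/J}$. For $0\le j<J$, round the interval $\{q>\theta^j/N\}$ outwards to a grid of mesh $1/(MN)$, obtaining $I_j$. Let $\bar q=N^{-1}\max\{1,\max_j\theta^{j+1}\ind_{I_j}\}$ on $[-\frac12,\frac12]$. Then
\begin{equation*}
q(z)\le\bar q(z)\le1/N+\theta\sup_{|y|\le1/(MN)}q(z+y).
\end{equation*}
The level sets of $q$ are intervals, so $\int\bar q\le\theta(1+3/N)$. For each $M$ there are at most $(MN+1)^{2J}$ functions $\bar q$. Let $m_N$ be the mixture of the densities $(\bar q/\int\bar q)^{\otimes N}$ that shares weight $1/\{M(M+1)\}$ equally among those with a given $M$. Then $q^{\otimes N}\le e^3\theta^NM(M+1)(MN+1)^{2J}m_N$, which implies (\ref{eq:universal}).

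\medskip\noindent\emph{Step 2: $\Phi$ controls the output.}
The log-concave maximum likelihood estimate $f$ from distinct points $x_1,\ldots,x_N$ is supported on their convex hull. It satisfies $\int\psi f\ge N^{-1}\sum_n\psi(x_n)$ whenever $\log f+\lambda\psi$ is concave for some $\lambda>0$ \citep[Theorems 2.1 and 2.2]{dumbgen}. Let $\widetilde q$ be the product of these estimates over the rows of $X$. Taking $\psi$ concave, one co-ordinate at a time, gives $\E_{\widetilde q}[V]\le U(X)/N$. Taking $\psi=\pm\log f$ gives $Nh(f)=-\sum_n\log f(x_n)$.

Every univariate log-concave density satisfies $\log\sup f\le1-h(f)$ \citep{bobkov}. So (\ref{eq:universal}) implies
\begin{equation*}
(N-C\sqrt N)\,h(\widetilde q)\ge-\sum_i\log m_N(X_i)-Cb\sqrt N(1+\log N).
\end{equation*}
The first term on the right has expectation at least $h(X)$, and $h(X)\ge-N\Phi$. For all large $N$, therefore,
\begin{equation}
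\label{eq:output}
\E[\ELBO(\widetilde q)]\ge-\Phi-C(1+\Phi)N^{-1/2}\log N.
\end{equation}

\medskip\noindent\emph{Step 3: The cost of increasing the sample size.}
Consider a sweep from $X$, with $N$ columns and value $\Phi<\infty$, to $X'$, with $N'>N$ columns and value $\Phi'$. Let $e_i$ be the expected integral of $V$ under the product of the empirical laws of the rows after $i$ updates. Let $\zeta_i=-\E[\log Z_i]$ at the $i$th update, and put $\zeta_0=\Phi$. Apply the Gibbs variational principle to row $i$, conditionally on the other current rows. It holds with equality for the new row, so
\begin{equation}
\label{eq:gibbs}
e_i-\frac{h(X_i'\,|\,X,X'_{<i})}{N'}=\zeta_i\le e_{i-1}-\frac{h(X_i\,|\,X'_{<i},X_{>i})}N.
\end{equation}
In particular $e_i\le\zeta_i$, and this also holds for $i=0$. Moreover, $-h(X_i|X'_{<i},X_{>i})\le-h(X)+I(X;X'_{<i})$. Hence
\begin{equation*}
\zeta_i\le\zeta_{i-1}+\Phi+I(X;X'_{<i})/N.
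\end{equation*}
The density $q_i$ used in the $i$th update has $\sup q_i\le1/Z_i$. So (\ref{eq:universal}) gives
\begin{equation*}
I(X;X'_i\,|\,X'_{<i})\le\E\big[\KL(q_i^{\otimes N'}\,|\,m_{N'})\big]\le C\sqrt{N'}\,(\log N'+\zeta_i).
\end{equation*}
Since $N'\le CN$, induction on $i$ yields $\zeta_i\le C(1+\Phi)$ and $I(X;X')\le C(1+\Phi)\sqrt N\log N$.

Now sum (\ref{eq:gibbs}) over $i$, using $\sum_ih(X_i|X'_{<i},X_{>i})\ge h(X|X')$. The result is $e_b-h(X'|X)/N'\le e_0-h(X|X')/N$. Equivalently, $\Phi'-\Phi\le(1/N-1/N')\,I(X;X')$, and so
\begin{equation}
\label{eq:increase}
\Phi'-\Phi\le C(1+\Phi)\sum_{n=N}^{N'-1}n^{-3/2}\log n.
\end{equation}

A sweep with $N_k=N_{k-1}$ decreases $\Phi$ by $D_k/N_k$, in the notation of Appendix~\ref{app:decay}. As $\sum_nn^{-3/2}\log n$ converges, there are numbers $\omega_k\to0$, not depending on the law of the chain, with
\begin{equation}
\label{eq:stable}
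1+\Phi_l\le(1+\omega_k)(1+\Phi_k)\qquad\text{for all }l\ge k.
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
By (\ref{eq:increase}) and (\ref{eq:stable}), the non-negative sequence $\Phi_k$ is bounded and its increases are summable. So $\sum D_k/N_k<\infty$, the sum being over those $k$ with $N_k=N_{k-1}$. Over the same indices $\sum1/N_k=\infty$, because each value occurs at least twice. Hence $D_k\to0$ along a subsequence of these indices.

Fix $\epsilon\in(0,1/2)$. For large $k$ in the subsequence, write $N=N_k$, and let $f_1$ and $a(u)$ be as in Appendix~\ref{app:decay}. If $u\ge e^{\epsilon N}$, then $a(u)\le e^{-\epsilon N}\le1/2$. So for any $H\ge b\log(e\kappa)$, Lemma~\ref{lem:iso} gives $a(u)\le\Gamma\eta(u)/(\epsilon N)+e^{-3NH}$. Use this bound and (\ref{eq:levels}) for $u\le e^{NH}$. For larger $u$, use $\int f_1(\log f_1)_+\,d\pi\le N\Phi_{k-1}+1$. We obtain
\begin{equation*}
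\alpha_k:=\int(f_1-e^{\epsilon N})_+\,d\pi\le\frac{\Gamma\sqrt{2bD_k}}{\epsilon N}+e^{-2NH}+\frac{\Phi_{k-1}+1}H.
\end{equation*}
Here $\Gamma/N=2000\kappa H^3$ does not depend on $N$. Letting $k\to\infty$ and then $H\to\infty$ shows that $\alpha_k\to0$ along the subsequence.

Fix a large $k$ in the subsequence with $\alpha_k\le\epsilon$. The law $f_1\pi$ is a mixture that gives weight $1-\alpha_k$ to the law with $\pi$-density $\min\{f_1,e^{\epsilon N}\}/(1-\alpha_k)\le e^{2\epsilon N}$. By (\ref{eq:phi}), this component has $\Phi\le2\epsilon-\ELBO^*$. Continue the algorithm from it. If $k$ was chosen large enough, (\ref{eq:stable}) gives $\Phi_l\le3\epsilon-\ELBO^*$ for all $l\ge k$. By (\ref{eq:output}), the expected error of this component has upper limit at most $3\epsilon$. For the original chain, Markov's inequality then gives
\begin{equation*}
\limsup_{l\to\infty}\mathrm{Prob}\big[\ELBO^*-\ELBO(\widetilde q_l)>\sqrt\epsilon\,\big]\le3\sqrt\epsilon+\epsilon.
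\end{equation*}
Since $\epsilon$ was arbitrary, (ii) follows.
\end{proof}

\end{document}
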